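# FedSpeed Revisited: One Moving Average, Three Inequalities, and a Shorter Convergence Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

FedSpeed (Sun et al., 2023a) is a federated learning method that combines a prox-correction term with a gradient perturbation. Its main theorem bounds the average squared gradient on smooth non-convex problems and yields the rate $\mathcal O(1/T)$ for long local intervals. This paper gives a short proof of a corrected form of that theorem. The correction is unavoidable, because the printed statement is false. It omits two step-size restrictions that its own proof imposes, loses a variance term, and has two incorrect powers of the prox parameter. Counterexamples show that none of these five repairs can be left out. We prove the repaired bound with all the original numerical constants, together with the full $\mathcal O(1/T)$ rate. The proof rests on one observation: the prox-correction term is an exponential moving average that runs through all local steps and is never restarted. This gives the local drift in closed form and reduces the analysis to three scalar inequalities.

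## 1 Introduction

In federated learning, introduced by McMahan et al. (2017), clients take many local steps between communications. On heterogeneous data these steps pull the clients apart, and most of a convergence proof is spent bounding this drift.

The original analysis of FedSpeed bounds the drift by a recursion over the local steps. That recursion is coupled to two further recursions for the prox-correction terms, and three quantities are then telescoped together. The argument also requires the local learning rate $\eta_l$ to be at least half the prox parameter $\lambda$ (Remark 4.6). It therefore does not reach the regime of fixed $\lambda$ and $\eta_l=\mathcal O(1/T)$, where the fast rate is claimed.

We number the local steps consecutively across rounds. A client's offset from the server model is then an average of *differences* of its own past gradients, taken less than one round apart. The heterogeneous part of the gradient cancels in these differences, apart from an initial term, and the triangle inequality bounds what remains.

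The contributions are as follows:

- We give a self-contained proof of the corrected FedSpeed theorem. It uses no recursive drift estimate, and only the objective value is telescoped.
- We obtain a sharper bound along the way. It puts no upper limit on the local interval, and the heterogeneity constant enters only through the gradient perturbation. The $\mathcal O(1/T)$ rate also holds for the server models.
- We show by one-dimensional examples that the printed theorem is false and that each repair is needed.

## 2 Related Work

**Prox-based methods.** Without the perturbation, FedSpeed applies local SGD to the subproblems of FedPD (Zhang et al., 2021) and FedDyn (Acar et al., 2021). The main guarantees for those methods assume exact or sufficiently accurate local solutions. Dai et al. (2026) use a relative-error test instead, with exact gradients. FedSMOO (Sun et al., 2023b) and FedTOGA (Li et al., 2024) are later variants with perturbations, and the latter states a bound modeled on the FedSpeed theorem. We know of no other proof, and no earlier correction, of that theorem.

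**Drift correction and perturbations.** A correction term that tracks each client's gradient can remove heterogeneity from the rate. This is the principle behind SCAFFOLD (Karimireddy et al., 2020) and FedDyn. The ascent step comes from sharpness-aware minimization (Foret et al., 2021). Andriushchenko and Flammarion (2022) analyze it both with independent minibatches and with a shared minibatch of smooth losses. Si and Yun (2023) show that a fixed perturbation can prevent exact convergence.

We borrow three devices. The auxiliary sequence $\mathbf z^t$ and the round-level identities (5) and (6) are from Sun et al. (2023a); such sequences are standard for momentum methods (Yu et al., 2019). The descent step is the usual one for local SGD (see Yang et al., 2021). Bounding norms of whole sequences and absorbing a small multiple is the small-gain method, used in distributed optimization by Nedić et al. (2017). Our addition is the step-level identity (4) and the drift bound it gives. Everything we use is proved below.

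## 3 Methodology

This section recalls the algorithm and rewrites its local stage.

**Notations and preliminary.** There are $m$ clients, $T$ rounds and $K$ local steps per round. The objective is $F=\frac1m\sum_iF_i$, with $F^*=\inf F>-\infty$. The parameters are $\lambda,\eta_l>0$, $\rho\ge0$ and $\alpha\in[0,1]$. As in the original analysis, every client takes part in every round. Put

$$\theta=\frac{\eta_l}{\lambda},\qquad q=1-\theta,\qquad c_s=\theta q^{s-1}\ \ (s\ge1),\qquad \gamma=1-q^K,\qquad \beta=2-\frac1\gamma,$$

with $0^0=1$. The weights $w_k=c_{K-k}/\gamma$, $0\le k<K$, sum to one. For a quantity indexed by client, step and round, write

$$\bar{\mathbf y}^t=\frac1m\sum_i\sum_{k=0}^{K-1}w_k\mathbf y_{i,k}^t .$$

### 3.1 FedSpeed Algorithm

The method starts from a deterministic $\mathbf x^0$ and $\hat{\mathbf g}_i^{-1}=0$. In round $t$, client $i$ sets $\mathbf x_{i,0}^t=\mathbf x^t$. At step $k$ it computes a stochastic gradient $\mathbf g_{i,k,1}^t$ at $\mathbf x_{i,k}^t$, and a second one $\mathbf g_{i,k,2}^t$ at $\breve{\mathbf x}_{i,k}^t=\mathbf x_{i,k}^t+\rho\mathbf g_{i,k,1}^t$. With the quasi-gradient $\tilde{\mathbf g}_{i,k}^t=(1-\alpha)\mathbf g_{i,k,1}^t+\alpha\mathbf g_{i,k,2}^t$, it updates

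$$\mathbf x_{i,k+1}^t=\mathbf x_{i,k}^t-\eta_l\Big(\tilde{\mathbf g}_{i,k}^t-\hat{\mathbf g}_i^{t-1}+\tfrac1\lambda(\mathbf x_{i,k}^t-\mathbf x^t)\Big).\tag{1}$$

The round ends with

$$\hat{\mathbf g}_i^t=\hat{\mathbf g}_i^{t-1}-\tfrac1\lambda(\mathbf x_{i,K}^t-\mathbf x^t),\qquad \mathbf x^{t+1}=\frac1m\sum_i\big(\mathbf x_{i,K}^t-\lambda\hat{\mathbf g}_i^t\big).\tag{2}$$

**Prox-correction term.** Give step $k$ of round $t$ the index $n=tK+k$. We write $\mathbf y_{i,n}=\mathbf y_{i,k}^t$, and set $\mathbf y_{i,n}=0$ for $n<0$. The vector $\mathbf h_{i,n}=\hat{\mathbf g}_i^{t-1}-\frac1\lambda(\mathbf x_{i,k}^t-\mathbf x^t)$ is the correction that the client would store if the round ended at this step. It satisfies

$$\mathbf h_{i,0}=0,\qquad \mathbf h_{i,n+1}=q\,\mathbf h_{i,n}+\theta\,\tilde{\mathbf g}_{i,n}\quad\text{for all }n\ge0,\tag{3}$$

including across communications. Hence the local offset is

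$$\mathbf x^t-\mathbf x_{i,k}^t=\lambda(\mathcal M_k\tilde{\mathbf g})_i^t,\qquad\text{where}\quad(\mathcal M_k\mathbf y)_i^t=\sum_{s\ge1}c_s\big(\mathbf y_{i,tK+k-s}-\mathbf y_{i,tK-s}\big).\tag{4}$$

Over a whole round, (3) gives

$$\hat{\mathbf g}_i^t=(1-\gamma)\hat{\mathbf g}_i^{t-1}+\gamma\sum_kw_k\tilde{\mathbf g}_{i,k}^t.\tag{5}$$

Appendix B.1 verifies these identities.

**Gradient perturbation.** We treat the ascent step as a small bias. Appendix A writes the quasi-gradient as the true local gradient plus this bias plus centered noise.

## 4 Convergence Analysis

We use the three assumptions of Sun et al. (2023a), with the stochastic model made explicit.

**Assumption 4.1 (Smoothness).** Every $\nabla F_i$ is $L$-Lipschitz.

**Assumption 4.2 (Stochastic gradients).** Conditionally on all earlier steps, the clients sample independently, and $\mathbf g_{i,k,1}^t-\nabla F_i(\mathbf x_{i,k}^t)$ has mean zero and second moment at most $\sigma_l^2$. For the second gradient, one of the following holds:

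- (a) $\mathbf g_{i,k,2}^t-\nabla F_i(\breve{\mathbf x}_{i,k}^t)$ has the same two properties;
- (b) both gradients come from one minibatch loss, whose gradient is $L$-Lipschitz.

**Assumption 4.3 (Heterogeneity).** For all $\mathbf x$, $\frac1m\sum_i\|\nabla F_i(\mathbf x)-\nabla F(\mathbf x)\|^2\le\sigma_g^2$.

Case (a) is the model of the original proof, which treats both gradients as unbiased. Reusing a minibatch does not guarantee this, so we also cover case (b).

**Proof sketch.** Let $\hat{\mathbf g}^t=\frac1m\sum_i\hat{\mathbf g}_i^t$ and $\mathbf d^t=\frac1m\sum_{i,k}w_k\tilde{\mathbf g}_{i,k}^t$. The auxiliary sequence of Sun et al. (2023a) is

$$\mathbf z^t=\mathbf x^t+\beta\lambda\hat{\mathbf g}^{t-1},\qquad\text{and it satisfies}\qquad\mathbf z^{t+1}=\mathbf z^t-\lambda\mathbf d^t.\tag{6}$$

Let $V$ measure the error of the quasi-gradients, apart from noise, as estimates of $\nabla F_i(\mathbf z^t)$. Identity (4) bounds the drift in terms of $\lambda V$, and smoothness bounds $V$ in terms of $L$ times the drift. For small $\lambda L$ we solve for $V$ and insert the result in the descent inequality for (6).

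**The printed statement.** Put $r=\alpha L\rho$, $\Delta=\mathbb EF(\mathbf z^1)-F^*$ and $\kappa=\frac12-3r^2-1536\eta_l^2L^2K$. Theorem 4.4 of Sun et al. (2023a) assumes

$$r\le\frac1{\sqrt6},\qquad \frac\lambda K\le\eta_l\le\min\Big\{\frac1{32\sqrt{3K}L},\,2\lambda\Big\},\qquad\kappa>0,$$

and asserts

$$\frac1T\sum_{t=1}^{T-1}\mathbb E\|\nabla F(\mathbf z^t)\|^2\le\frac{2\Delta}{\lambda\kappa T}+\Psi+\frac{32\lambda^2L^2}{\kappa T}\mathbb E\|\hat{\mathbf g}^0\|^2+\Phi,\tag{7}$$

where

$$\Psi=\frac{64\eta_lL^2K}{\kappa mT}\sum_i\mathbb E\|\hat{\mathbf g}_i^0\|^2,\qquad\Phi=\frac\lambda\kappa\Big(32\eta_l^2L^2K(16\sigma_g^2+\sigma_l^2)+r^2(3\sigma_g^2+\sigma_l^2)\Big).$$

Section 5 disproves this statement. The following theorem replaces it.

**Theorem 4.4.** *Let Assumptions 4.1–4.3 hold, with $r\le1/\sqrt6$ and $\lambda/K\le\eta_l\le\lambda\le1/(25L)$. Then for every $T\ge1$,*

$$\begin{aligned}\Big(\frac12-r^2\Big)\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\mathbf z^t)\|^2\le{}&\frac{2\Delta}{\lambda T}+\frac{64\lambda^2L^2}{mT}\sum_i\mathbb E\|\hat{\mathbf g}_i^0\|^2\\&+32\lambda\eta_lL^2\sigma_l^2+r^2(\sigma_g^2+\sigma_l^2)+\frac{10\eta_lL\sigma_l^2}m.\end{aligned}\tag{8}$$

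*In particular, whenever $\kappa>0$,*

$$\frac1T\sum_{t=1}^{T-1}\mathbb E\|\nabla F(\mathbf z^t)\|^2\le\frac{2\Delta}{\lambda\kappa T}+\lambda\Psi+\frac{32\lambda^2L^2}{\kappa T}\mathbb E\|\hat{\mathbf g}^0\|^2+\frac\Phi\lambda+\frac{10\eta_lL\sigma_l^2}{\kappa m}.\tag{9}$$

**Corollary 4.5.** *Fix a problem satisfying Assumptions 4.1–4.3, and fix $\mathbf x^0$ and $\lambda$. Let $K=\Omega(T)$, $\rho=\mathcal O(1/\sqrt T)$ and $\eta_l=\mathcal O(1/K)$, with $\lambda/K\le\eta_l\le\lambda$. If $\lambda L\le1/25$, or more generally if $48\lambda^2L^2\beta^2\le1$, then*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\Big[\|\nabla F(\mathbf z^t)\|^2+\|\nabla F(\mathbf x^t)\|^2\Big]=\mathcal O(1/T).$$

**Remark 4.6 (Hypotheses).** Theorem 4.4 covers every parameter choice allowed by the original proof. Appendix C.4 of Sun et al. (2023a) imposes

$$(1+a)q^2+16(1+1/a)\eta_l^2L^2\le q$$

and then takes $a=1$. This forces $0\le q\le\frac12$, that is, $\lambda/2\le\eta_l\le\lambda$. Hence $\lambda L\le2\eta_lL\le1/(16\sqrt{3K})<1/25$. The condition $48\lambda^2L^2\beta^2\le1$ of Corollary 4.5 is also imposed there, as "$P\le2$".

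**Remark 4.7 (Conclusion).** At $\lambda=1$, inequality (9) is (7) plus a variance term. The original proof loses this term when it cancels the second moment of an averaged stochastic gradient against the square of its mean. The powers of $\lambda$ in (9) make the bound invariant under rescaling the loss.

Under the hypotheses of Theorem 4.4 with $\kappa>0$, the printed inequality (7) holds verbatim if $\lambda\ge1$ and $\eta_lK\ge\max\{\lambda^2,\,1+1/(3m\lambda L)\}$. Indeed, in (8) we then have $\lambda^2\le\eta_lK$, $r^2\le\lambda r^2$ and $32\lambda\eta_lL^2+10\eta_lL/m\le32\lambda\eta_l^2L^2K$.

## 5 Counterexamples

This section justifies the repairs and is not used in the proof of Theorem 4.4. Passing from the printed statement to (9) involves five changes:

1. requiring $\eta_l\le\lambda$;
2. requiring $\lambda L\le1/25$;
3. adding the variance term;
4. replacing $\Phi$ by $\Phi/\lambda$;
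5. replacing $\Psi$ by $\lambda\Psi$.

**Proposition 5.1.** *The printed statement is false, and it remains false after any four of these changes.*

### 5.1 Setup

Example $j$ below refutes both the printed statement and the statement with all changes but the $j$-th. All examples are one-dimensional and have $\alpha=1$. Unless stated otherwise, gradients are exact, $\rho=0$ and $x^0=0$. When $K=1$ and $\eta_l=\lambda$, equations (5) and (6) give $x^t=2z^t-z^{t-1}$, with $z^{-1}=z^0$.

Examples 4 and 5 use

$$F_i(x)=\frac{a_i\phi(x)+\mu_ix}{\lambda},\qquad\phi'(x)=\max\{-1,\min\{x,1\}\},$$

with distinct $a_i\in(0,\frac1{100}]$, $|\mu_i|\le1$ and $\sum_i\mu_i=0$. Here $0$ minimizes $F$, $L=1/(100\lambda)$, and $\sigma_g$ is a constant times $1/\lambda$. If $\eta_l$ and $\rho$ are proportional to $\lambda$, the points visited do not depend on $\lambda$. Below, $c$ and $C$ are positive constants independent of $\lambda$.

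### 5.2 Examples

**1. The step $\eta_l=2\lambda$.** Take $m=K=\lambda=1$, $\eta_l=2$, $x^0=1$ and $F(x)=Lx^2/2$ with $L=1/200$. Then

$$\begin{pmatrix}x^{t+1}\\\hat g^t\end{pmatrix}=\begin{pmatrix}1-4L&3\\2L&-1\end{pmatrix}\begin{pmatrix}x^t\\\hat g^{t-1}\end{pmatrix}.$$

The characteristic polynomial equals $-6L$ at $-1$, so one eigenvalue is below $-1$. Neither coordinate vector is an eigenvector, so $|x^t|$ grows exponentially. Since $z^{t+1}-z^t=-Lx^t$, the left side of (7) diverges as $T\to\infty$. The right side tends to zero.

**2. Large $\lambda L$.** Take $m=\lambda=1$ and a smooth $1$-periodic $F$ with $F'=-1$ on $[0,\frac34]$. Let $\eta_l=1/K$ with $K>\max\{1,3072L^2\}$, so that $0<\beta\le\gamma\le\frac34$. Suppose all gradients before step $n=tK+k$ equal $-1$. Then $h_j=q^j-1$ for $j\le n$, $z^t=t$, and

$$x_{1,k}^t=t+(1-q^{tK})\beta+q^{tK}(1-q^k)\in[t,t+\tfrac34].$$

So the next gradient is $-1$ too. By induction $|F'(z^t)|=1$ for all $t$, while the right side of (7) is $\mathcal O(1/T)$.

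**3. The variance term.** Take $K=\lambda=\eta_l=1$ and $F_i(x)=Lx^2/2$ with $L\le1/100$. Each minibatch adds independent symmetric noise $\xi=\pm\sigma_l$ to the gradient. Then

$$z^{t+1}=(1-2L)z^t+Lz^{t-1}-\bar\xi^t .$$

The coefficient of $-\bar\xi^{t-1-j}$ in $z^t$ is at least $(1-2L)^j$. Therefore

$$\liminf_{t\to\infty}\mathbb E|F'(z^t)|^2\ge\frac{L^2\sigma_l^2}{m\,(1-(1-2L)^2)}\ge\frac{\eta_lL\sigma_l^2}{4m}.$$

For small $L$ this exceeds $\Phi=32L^2\sigma_l^2/\kappa$. The added term thus has the right order.

**4. The factor in $\Phi$.** Take $m=2$, $K=1$, $\eta_l=\rho=\lambda$ and $\sum_ia_i\mu_i\ne0$. Then $z^{t+1}=z^t-\psi(2z^t-z^{t-1})$ for a continuous $\psi$ with $\psi(0)=\frac12\sum_ia_i\mu_i\ne0$. Some neighborhood of $0$ therefore never contains three consecutive $z^t$. For large $T$ the left side of (7) is at least $c/\lambda^2$, whereas the right side tends to $\Phi=C/\lambda$. The bound fails for small $\lambda$.

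**5. The factor in $\Psi$.** Take $m=T=3$ and $\eta_l=\lambda/K$, and let $K\to\infty$. While the iterates stay in $[-1,1]$, solving (1) gives

$$\lambda\big(\hat g_i^t-\hat g_i^{t-1}\big)=(\tau_i+o(1))\big(a_ix^t+\mu_i-\lambda\hat g_i^{t-1}\big),\qquad\tau_i=\frac{1-e^{-1-a_i}}{1+a_i}.$$

The $\tau_i$ are distinct, so we can choose $\mu$ with $\sum_i\mu_i=\sum_i\tau_i\mu_i=0\ne\sum_i\tau_i^2\mu_i$. Scale $\mu$ down so that the first two rounds stay in $[-1,1]$. Then $\hat g^0$, $x^1$ and $z^1$ tend to $0$, while $\lambda\hat g^1\to-\frac13\sum_i\tau_i^2\mu_i\neq0$. By (5) and (6), $z^2$ has a nonzero limit, so the left side of (7) tends to $c/\lambda^2$. On the right, $\Psi\to C/\lambda^3$ and all other terms vanish. The bound fails for large $\lambda$. ∎

## 6 Conclusion

Viewing the prox-correction term as one uninterrupted moving average gives a short proof of the corrected FedSpeed theorem and of its $\mathcal O(1/T)$ rate. We do not claim that the thresholds $\eta_l\le\lambda$ and $\lambda L\le1/25$ are sharp. Like the original proof, ours does not treat partial participation.

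## Appendix A. Gradient Perturbation

**Lemma A.1.** *Under Assumptions 4.1 and 4.2,*

$$\tilde{\mathbf g}_{i,k}^t=\nabla F_i(\mathbf x_{i,k}^t)+\mathbf b_{i,k}^t+\boldsymbol\xi_{i,k}^t,\qquad\|\mathbf b_{i,k}^t\|\le r\|\mathbf g_{i,k,1}^t\|.$$

*Given the earlier steps, each $\boldsymbol\xi_{i,k}^t$ has mean zero and second moment at most $\sigma_l^2$. Distinct noise terms are orthogonal in mean square.*

*Proof.* Drop the indices. In case (a), take

$$\mathbf b=\alpha\big(\nabla F_i(\breve{\mathbf x})-\nabla F_i(\mathbf x)\big),\qquad\boldsymbol\xi=(1-\alpha)\big(\mathbf g_1-\nabla F_i(\mathbf x)\big)+\alpha\big(\mathbf g_2-\nabla F_i(\breve{\mathbf x})\big).$$

In case (b), take $\mathbf b=\alpha(\mathbf g_2-\mathbf g_1)$ and $\boldsymbol\xi=\mathbf g_1-\nabla F_i(\mathbf x)$. In both cases $\|\mathbf b\|\le\alpha L\|\breve{\mathbf x}-\mathbf x\|=r\|\mathbf g_1\|$. The claims about $\boldsymbol\xi$ follow from Assumption 4.2 and convexity of $\|\cdot\|^2$. ∎

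## Appendix B. Proofs for Analysis

### B.1 Proof of Equations (3)–(6)

**Lemma B.1.** *Equations (3)–(6) hold whenever $\gamma\ne0$.*

*Proof.* By (2), the formula for $\mathbf h$ gives $\hat{\mathbf g}_i^t$ both at $(t,K)$ and at $(t+1,0)$. Update (1) reads $\mathbf x_{i,k+1}^t-\mathbf x_{i,k}^t=-\eta_l(\tilde{\mathbf g}_{i,n}-\mathbf h_{i,n})$, and dividing by $-\lambda$ gives (3). Thus $\mathbf h_{i,n}=\sum_{s\ge1}c_s\tilde{\mathbf g}_{i,n-s}$. Since $\mathbf x^t-\mathbf x_{i,k}^t=\lambda(\mathbf h_{i,tK+k}-\mathbf h_{i,tK})$, we get (4). Applying (3) $K$ times gives (5).

By (2), $\mathbf x^{t+1}-\mathbf x^t=-\lambda(2\hat{\mathbf g}^t-\hat{\mathbf g}^{t-1})$. Together with (5), this yields

$$\mathbf z^{t+1}-\mathbf z^t=-\lambda\Big(\hat{\mathbf g}^{t-1}+\tfrac1\gamma(\hat{\mathbf g}^t-\hat{\mathbf g}^{t-1})\Big)=-\lambda\mathbf d^t.\qquad∎$$

Appendix C.3 of Sun et al. (2023a) defines $\mathbf z^t=\mathbf u^t+\frac{1-\gamma}\gamma(\mathbf u^t-\mathbf u^{t-1})$ with $\mathbf u^t=\frac1m\sum_i\mathbf x_{i,K}^{t-1}$. With $\mathbf u^0=\mathbf x^0$ this is the same sequence, because $\mathbf u^t=\mathbf x^t+\lambda\hat{\mathbf g}^{t-1}$ and $\mathbf u^t-\mathbf u^{t-1}=-\lambda\hat{\mathbf g}^{t-1}$.

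### B.2 Proof of Theorem 4.4

The three lemmas below need only Assumptions 4.1–4.3 and $\lambda/K\le\eta_l\le\lambda$. This condition gives

$$0\le c_s\le\theta,\qquad\sum_{s\ge1}c_s=1,\qquad\tfrac35<1-e^{-1}\le\gamma\le1,\qquad0<\beta\le1.$$

Put $\ell=\lambda L$. For random vectors indexed by client and round, define the norm

$$\|\mathbf y\|_T=\Big(\frac1{mT}\sum_{t=0}^{T-1}\sum_i\mathbb E\|\mathbf y_i^t\|^2\Big)^{1/2}.$$

A sequence with no client index is regarded as constant in $i$. **Delaying a sequence by a fixed number of rounds, and padding it with zeros, does not increase this norm.**

Set $\mathbf f_{i,k}^t=\mathbf f_i^t=\nabla F_i(\mathbf z^t)$ and $\mathbf v_{i,k}^t=\nabla F_i(\mathbf x_{i,k}^t)-\mathbf f_i^t+\mathbf b_{i,k}^t$. By Lemma A.1,

$$\tilde{\mathbf g}=\mathbf f+\mathbf v+\boldsymbol\xi,$$

where all terms are zero at negative times. The proof compares the numbers

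$$G=\|\nabla F(\mathbf z)\|_T,\qquad D=\|\mathbf d\|_T,\qquad V=\max_{0\le k<K}\|\mathbf v_{\cdot,k}\|_T,\qquad X=\frac1\lambda\max_{0\le k<K}\|\mathbf x_{\cdot,k}-\mathbf z\|_T.$$

They are finite, since Lipschitz gradients and bounded variance keep all second moments finite at each step. We also write

$$S^2=G^2+\sigma_g^2+\sigma_l^2,\qquad A^2=\frac1{mT}\sum_i\|\nabla F_i(\mathbf x^0)\|^2,\qquad P=\|\nabla F(\mathbf z)+\bar{\mathbf v}\|_T,\qquad N=\|\bar{\boldsymbol\xi}\|_T.$$

Convexity, the identity $\mathbf d=\nabla F(\mathbf z)+\bar{\mathbf v}+\bar{\boldsymbol\xi}$, and orthogonality of the noise give, respectively,

$$\|\bar{\mathbf v}\|_T\le V,\qquad D\le P+N,\qquad N^2\le\frac{\sigma_l^2}m\sum_kw_k^2\le\frac{\theta\sigma_l^2}{\gamma m}.\tag{10}$$

**Lemma B.2 (Bounded local drift).** $\;X\le(\beta+\ell)D+A+2\gamma V+\sqrt{2\theta}\,\sigma_l$.

*Proof.* By (5), $\hat{\mathbf g}^{t-1}=\sum_{s\ge1}\gamma(1-\gamma)^{s-1}\mathbf d^{t-s}$ is a convex combination of delays of $\mathbf d$. Hence $\|\mathbf x-\mathbf z\|_T\le\lambda\beta D$. By (4), it remains to bound $\mathcal M_k\mathbf f$, $\mathcal M_k\mathbf v$ and $\mathcal M_k\boldsymbol\xi$ for a fixed $k<K$.

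For fixed $s$, the steps $tK+k-s$ and $tK-s$ lie in the same round for every $t$, or in consecutive rounds for every $t$. So each difference in $\mathcal M_k\mathbf f$ is either zero or a delay of the sequence $(\mathbf f_i^t-\mathbf f_i^{t-1})_{t\ge0}$. This sequence equals $\nabla F_i(\mathbf x^0)$ at $t=0$. By (6), its later terms have length at most $\ell\|\mathbf d^{t-1}\|$. Therefore $\|\mathcal M_k\mathbf f\|_T\le A+\ell D$.

For the other two, collect terms using $c_{s+k}=q^kc_s$:

$$(\mathcal M_k\mathbf y)_i^t=\sum_{s=1}^kc_s\mathbf y_{i,tK+k-s}-(1-q^k)\sum_{s\ge1}c_s\mathbf y_{i,tK-s}.$$

No step occurs twice. The absolute values of the coefficients are at most $\theta$ and sum to $2(1-q^k)\le2\gamma$. For $\mathbf y=\mathbf v$, each sequence on the right is some $\mathbf v_{\cdot,k'}$ or a delay of it, so $\|\mathcal M_k\mathbf v\|_T\le2\gamma V$. For $\mathbf y=\boldsymbol\xi$, orthogonality gives $\|\mathcal M_k\boldsymbol\xi\|_T^2\le2\theta\sigma_l^2$. ∎

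**Lemma B.3 (Bounded gradient error).** $\;V\le(1+r)\ell X+rS$.

*Proof.* Smoothness and Lemma A.1 give $\|\mathbf v_{\cdot,k}\|_T\le\ell X+r\|\mathbf g_{\cdot,k,1}\|_T$. Write

$$\mathbf g_{i,k,1}^t=\big[\nabla F_i(\mathbf x_{i,k}^t)-\mathbf f_i^t\big]+\big[\mathbf f_i^t+\big(\mathbf g_{i,k,1}^t-\nabla F_i(\mathbf x_{i,k}^t)\big)\big].$$

The first bracket has norm at most $\ell X$. By Assumptions 4.2 and 4.3, the second has squared norm at most $\|\mathbf f\|_T^2+\sigma_l^2\le S^2$. ∎

**Lemma B.4 (Descent).** $\;G^2+P^2\le\dfrac{2(F(\mathbf x^0)-F^*)}{\lambda T}+V^2+\ell D^2$.

*Proof.* Let $\mathbf p^t=\nabla F(\mathbf z^t)+\bar{\mathbf v}^t$. The point $\mathbf z^t$ is determined before round $t$, so $\mathbb E\langle\nabla F(\mathbf z^t),\bar{\boldsymbol\xi}^t\rangle=0$. Smoothness and (6) then give

$$\mathbb EF(\mathbf z^{t+1})\le\mathbb EF(\mathbf z^t)-\lambda\,\mathbb E\langle\nabla F(\mathbf z^t),\mathbf p^t\rangle+\frac{\lambda\ell}2\mathbb E\|\mathbf d^t\|^2.$$

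Substitute $2\langle\nabla F(\mathbf z^t),\mathbf p^t\rangle=\|\nabla F(\mathbf z^t)\|^2+\|\mathbf p^t\|^2-\|\bar{\mathbf v}^t\|^2$ and sum over $0\le t<T$. The claim follows from $\mathbf z^0=\mathbf x^0$ and (10). ∎

#### B.2.1 Initial Terms

The theorem is stated in terms of $\hat{\mathbf g}_i^0$ and $\mathbf z^1$, so we convert the two terms that involve $\mathbf x^0$. Let $H^2=\frac1{mT}\sum_i\mathbb E\|\hat{\mathbf g}_i^0\|^2$. Taking expectations in (5) at $t=0$ gives $\nabla F_i(\mathbf x^0)=\mathbb E\big[\hat{\mathbf g}_i^0/\gamma-\sum_kw_k\mathbf v_{i,k}^0\big]$. By Jensen's inequality and $\gamma\ge\frac12$,

$$A\le2H+V.\tag{11}$$

Smoothness and Young's inequality give $F(\mathbf z^0)\le F(\mathbf z^1)+\frac1{2L}\|\nabla F(\mathbf z^1)\|^2+L\lambda^2\|\mathbf d^0\|^2$. A gradient step with step size $1/L$ shows that $\|\nabla F\|^2\le2L(F-F^*)$. Hence

$$\frac{2(F(\mathbf x^0)-F^*)}{\lambda T}\le\frac{4\Delta}{\lambda T}+2\ell D^2.\tag{12}$$

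#### B.2.2 Bounded Global Gradient

Now assume $\ell\le\frac1{25}$ and $r\le1/\sqrt6$, so that $1+r\le\sqrt2$ and $\beta+\ell\le\sqrt2$. Lemmas B.2 and B.3, together with (11), give

$$(1-3\sqrt2\,\ell)\,V\le rS+2\ell\big(D+\sqrt2H+\sqrt\theta\,\sigma_l\big).$$

Apply Cauchy–Schwarz to the four terms on the right, with weights $\frac12,\frac1{16},\frac1{16},\frac1{16}$. The weights sum to $\frac{11}{16}<0.83^2<(1-3\sqrt2\,\ell)^2$, so

$$V^2\le2r^2S^2+64\ell^2\big(D^2+2H^2+\theta\sigma_l^2\big).$$

Insert this and (12) into Lemma B.4:

$$G^2+P^2\le\frac{4\Delta}{\lambda T}+2r^2S^2+128\ell^2H^2+64\ell^2\theta\sigma_l^2+(3\ell+64\ell^2)D^2.$$

By (10), $\gamma>\frac35$ and $\ell\theta=\eta_lL$, the last term is at most

$$6\ell D^2\le12\ell(P^2+N^2)\le P^2+\frac{20\eta_lL\sigma_l^2}m.$$

Cancel $P^2$, expand $S^2=G^2+\sigma_g^2+\sigma_l^2$, and divide by two. This is (8). Inequality (9) follows term by term, because $\kappa\le\frac12-r^2$ and $\lambda\le\eta_lK$. ∎

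### B.3 Proof of Corollary 4.5

Since $\beta\le1$, it suffices to treat the condition $48\ell^2\beta^2\le1$. From $\gamma\ge1-e^{-1}$ we get $\beta\ge0.418$. Thus $\ell\beta\le0.145$ and $\ell\le0.346$, and so

$$\ell(\beta+\ell)\le0.265,\qquad2\gamma\ell=\ell+\gamma\beta\ell\le0.491.$$

The quantities $r^2$, $\theta$, $A^2$ and $N^2$ are all $\mathcal O(1/T)$. Take $T$ large enough that $r\le0.01$. Lemmas B.2 and B.3 then give

$$V\le0.54D+R,\qquad R=2rS+A+\sqrt{2\theta}\,\sigma_l,\qquad R^2=\mathcal O\big((1+G^2)/T\big).$$

By (10) and Young's inequality,

$$V^2+\ell D^2\le0.93D^2+2R^2\le P^2+14N^2+2R^2.$$

Lemma B.4 now gives $G^2=\mathcal O((1+G^2)/T)$, hence $G^2=\mathcal O(1/T)$.

Finally, $D\le G+V+N$ gives $0.46D\le G+R+N=\mathcal O(1/\sqrt T)$. The proof of Lemma B.2 showed that $\|\mathbf x-\mathbf z\|_T\le\lambda D$. Therefore $\|\nabla F(\mathbf x)\|_T\le G+\ell D=\mathcal O(1/\sqrt T)$. ∎
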